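# Oracle Estimation of Stochastic Frontiers with Many Efficient Firms: The Sharp Separation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far inefficient firms must lie below the frontier for the oracle property to be attainable in the panel fixed-effect stochastic frontier model. Let the smallest positive inefficiency be at least $a\sigma\sqrt{(\log N)/T}$, where $\sigma^2$ is the largest long-run error variance. There is a universal constant $a_*$, with $0.617<a_*\le 2/\pi<0.637$, above which the frontier can be estimated as if the efficient firms were known. Below it, every estimator loses a power of $N$ in the worst case, and we characterize that power exactly. Identifying the efficient firms has the much larger threshold $2\sqrt2$. The estimators allow heteroskedastic, serially dependent errors with any number of moments above two, and $\log N=o(\sqrt T)$.

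Keywords: Panel Data, Stochastic Frontier, Oracle Property, Minimax Rate, Obstacle Problem.

# 1 Introduction

When many firms in a panel are fully efficient, their observations can be pooled to estimate the production frontier. With $N$ firms and $T$ periods, an oracle who knows these firms attains the rate $\sqrt{NT}$. Whether a feasible estimator can match the oracle depends on $\eta$, the smallest positive inefficiency.

Horrace, Jung and Lee (2021, HJL hereafter) study this question in the model of Schmidt and Sickles (1984). They show that the adaptive LASSO of Zou (2006) selects the efficient firms consistently, and they deduce the oracle limit distribution from that fact. Their conditions require $q\ge4$ moments, $NT^{1-q/2}(\log T)^{2q}\to0$, and
$$\sqrt T\,\eta\ \gg\ N^{1/(2\gamma)}(\log N)^{2+1/\gamma},\tag{1}$$
where $\gamma>1$ is the exponent of the adaptive weights. Condition (1) follows by dividing the two rate conditions in their Assumption 2-(2)-(iii).

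The closest optimality results concern Gaussian observations. Without separation, Carpentier, Delattre, Roquain and Verzelen (2021) show that a minimum effect shared by a fixed fraction of $N$ units has minimax error of order $(\log N)^{-3/2}$, in units of the noise level. For an atom at a fixed distance from the rest of a compactly supported mixing distribution, Nguyen, Le, Bariletto and Ho (2026) obtain the order $\exp(-c\log N/\log\log N)$. At the other extreme, Butucea, Ndaoud, Stepanova and Tsybakov (2018) give the sharp threshold for exact selection when the null value is known. To our knowledge, the separation at which the parametric rate becomes attainable has not been determined, even with Gaussian errors.

We find this threshold, and the minimax exponent below it. Suppose $\eta\ge a\sigma\sqrt{(\log N)/T}$. Up to arbitrarily small powers of $N$, the minimax error for the frontier is $N^{\kappa(a)}/\sqrt{NT}$, where $\kappa(a)$ is the value of an obstacle problem in the plane. The exponent vanishes exactly when $a\ge a_*$. For $a>a_*$, our estimator is asymptotically equivalent to the oracle. Consistent selection is possible for $a>2\sqrt2$ and impossible for $a<2\sqrt2$, so an argument that passes through selection cannot reach $a_*$. The upper bounds hold under weaker moment and growth conditions than those of HJL.

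The estimator replaces the indicator of efficiency by a polynomial, which it estimates almost without bias. This strategy is due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and variants appear in Carpentier et al. (2021) and Nguyen et al. (2026). We implement it with U-statistics (Hoeffding, 1948) over time blocks, so no normal approximation is needed. The lower bound follows the duality approach of Donoho and Liu (1991) and of Polyanskiy and Wu (2019), who also use complex analysis. An obstacle problem with a slit appears in Salmon (2026) in connection with spherical designs. Our contribution is to identify the obstacle problem for the frontier, locate its threshold, and attain it without distributional assumptions.

Section 2 describes the model and the estimator, Section 3 states the results, Section 4 discusses computation, and Section 5 concludes. The Appendix contains the proofs.

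# 2 Estimating the Frontier without Identifying Efficient Firms

## 2.1 Production function

The model is
$$y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_{0,i},\qquad i\le N,\ t\le T,\tag{2}$$
where $x_{it}$ has fixed dimension $p$. The inefficiencies $u_{0,i}\ge0$ are nonrandom parameters that may change with $(N,T)$. Let $\mathcal S=\{i:u_{0,i}=0\}$ and $\eta=\min_{i\notin\mathcal S}u_{0,i}$. We keep the sparsity condition of HJL.

**Assumption 1** $\delta=|\mathcal S|/N\to\delta_0\in(0,1)$.

Let $\hat\beta$ be a first-stage estimator, such as the within estimator, and put $\hat\alpha_i=T^{-1}\sum_t(y_{it}-x_{it}'\hat\beta)$. The oracle estimator and the noise level are
$$\hat\alpha_{\mathcal S}=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\hat\alpha_i,\qquad \sigma^2=\max_{i\le N}\operatorname{Var}\Big(T^{-1/2}\sum_{t}v_{it}\Big).$$
Write $\ell=\sqrt{\log N}$. The separation condition is
$$\mathrm G(a):\qquad \eta\ge a\sigma\ell/\sqrt T .$$

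## 2.2 Polynomial weighting estimation

Let $n=2\lceil T^{1/4}\ell\rceil$ and $k=\lfloor T/n\rfloor-n$. Take $n$ successive blocks $I_1,\dots,I_n$ of $k$ periods each, separated by gaps of $n$ periods.

We use three pilot estimates, discretized in the manner of Le Cam.

1. Round $\hat\beta$ to the nearest point $\tilde\beta$ of $(\ell\sqrt{NT})^{-1}\mathbb Z^p$. Put $r_{ij}=k^{-1}\sum_{t\in I_j}(y_{it}-x_{it}'\tilde\beta)$.
2. Round the $\lceil N/\ell\rceil$-th largest $\hat\alpha_i$ to the nearest point $\tilde\alpha$ of $T^{-1/2}\mathbb Z$.
3. With $M=(n/\log N)^{1/4}$, let $\tilde\sigma^2$ be the least positive multiple of $1/\ell$ that is at least
$$\max_i\ \frac1n\sum_{j=1}^{n/2}\min\{k(r_{i,2j}-r_{i,2j-1})^2,M\}.$$

The standardized block shortfalls are $Y_{ij}=\sqrt T(\tilde\alpha-r_{ij})/\tilde\sigma$. Following Catoni (2012), let $\tilde\mu_i$ solve
$$\sum_{j=1}^n\psi\big(\sqrt2\,\ell\,(Y_{ij}-\tilde\mu_i)/n\big)=0,\qquad \psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$
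The selected set is $\hat{\mathcal S}=\{i:\tilde\mu_i\le a\ell/2\}$. The frontier estimator does not use it.

For a polynomial $f(z)=\sum_jf_jz^j$ of degree at most $n$, and real $u$, define
$$U_i[f]=\sum_jf_j\binom nj^{-1}\sum_{\substack{J\subset\{1,\dots,n\}\\|J|=j}}\ \prod_{l\in J}Y_{il},\qquad \|f\|_u^2=\sum_{j\ge0}\frac{|f^{(j)}(u)|^2}{j!}.$$
If the $Y_{il}$ are independent with common mean $u$, then $U_i[f]$ is unbiased for $f(u)$, whatever their distributions. Its second moment will be controlled by $\|f\|_u^2$.

We want a polynomial that is close to one at efficient firms and close to zero at the others. Call a sequence of real polynomials $P=P_N$ of degree $O(\log N)$ an *$(a,m)$-weight* if there are constants $\epsilon\in(0,a)$ and $L>a+4$ such that, for large $N$,
$$\begin{aligned}
&\text{(W1)}\quad |P(u)-1|\le\tfrac12,\quad \|P-1\|_u\le N^m &&\text{for }|u|\le\epsilon\ell,\\
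&\text{(W2)}\quad |P(u)|\le N^{m-1/2},\quad \|P\|_u\le N^m &&\text{for }(a-\epsilon)\ell\le u\le L\ell,\\
&\text{(W3)}\quad \|P\|_u\le N^{m-1/2} &&\text{for }(L-4)\ell\le u\le L\ell .
\end{aligned}$$
Given such a weight, discard the very inefficient firms by setting $\mathcal R=\{i:\tilde\mu_i\le(L-2)\ell\}$. The estimators are
$$\check\alpha=\tilde\alpha-\frac{\tilde\sigma}{\sqrt T}\,\frac{\sum_{i\in\mathcal R}U_i[zP]}{\sum_{i\in\mathcal R}U_i[P]},\qquad \check u_i=\max\{\check\alpha-\hat\alpha_i,0\}.\tag{3}$$
We set $\check\alpha=\tilde\alpha$ when the ratio is undefined.

# 3 Oracle Properties

All limits are taken as $(N,T)\to\infty$. Distributions may vary along the sequence, provided the constants below stay fixed.

**Assumption 2** (1) (i) $Ev_{it}=0$, and the series $\{(x_{it},v_{it})\}_{t\le T}$ are independent over $i$. (ii) Each series is strong mixing with coefficients at most $c_\alpha\rho^t$, where $\rho\in(0,1)$. (iii) $E\|x_{it}\|^q$ and $E|v_{it}|^q$ are uniformly bounded for some $q>2$.

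(2) (i) $\hat\beta-\beta_0=O_p((NT)^{-1/2})$. (ii) $(\log N)^2/T\to0$. (iii) $\liminf\sigma>0$.

Assumptions 2 and 3 of HJL imply this assumption, and they imply $\mathrm G(a)$ eventually for every $a$. The first-stage condition (2)(i) is theirs. We do not assume stationarity, and the permitted growth of $N$ does not depend on $q$.

To define the exponent, let
$$K_a=\{0\}\cup[a,\infty),\qquad Q_a(z)=\tfrac12\operatorname{dist}(z,K_a)^2\quad(z\in\mathbb C).$$
Let $\mathcal F_a$ be the family of subharmonic functions $h$ on $\mathbb C$ with $h\le Q_a$ everywhere and $h\le-\frac12$ on $[a,\infty)$. Put
$$\kappa(a)=-\sup_{h\in\mathcal F_a}h(0),\qquad a_*=\inf\{a>0:\kappa(a)=0\}.\tag{4}$$
Here $h$ plays the role of $\log|P(\ell z)|/\log N$, up to a constant. The first constraint on $h$ limits variance, and the second limits bias.

**Lemma 1** *The function $\kappa$ is continuous and nonincreasing on $(0,\infty)$, with $0\le\kappa<1/2$ and $\kappa(0+)=1/2$. It vanishes exactly on $[a_*,\infty)$, and $0.617<a_*\le2/\pi$.*

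**Lemma 2** *An $(a,m)$-weight exists whenever $\kappa(a)<m<1/2$. If $a>a_*$, an $(a,m)$-weight exists for some $m<0$.*

We begin with selection.

**Theorem 1** *Suppose Assumptions 1 and 2 and $\mathrm G(a)$ hold with $a>2\sqrt2$. Then $\Pr(\hat{\mathcal S}=\mathcal S)\to1$.*

The main result shows that estimation needs much less separation.

**Theorem 2** *Suppose Assumptions 1 and 2 and $\mathrm G(a)$ hold, and let $\check\alpha$ use an $(a,m)$-weight from Lemma 2.*

*(i) If $a>a_*$ and $m<0$, then*
$$\sqrt{NT}\,(\check\alpha-\hat\alpha_{\mathcal S})\xrightarrow{p}0 .$$

*(ii) If $a>0$ and $\kappa(a)<m<1/2$, then $\sqrt{NT}(\check\alpha-\alpha_0)=o_p(N^{m+\zeta})$ for every $\zeta>0$.*

*(iii) In both cases, $\sqrt T(\check u_i-u_{0,i})=-T^{-1/2}\sum_tv_{it}+o_p(1)$ for each $i\notin\mathcal S$.*

By (i), $\check\alpha$ inherits any limit distribution of the oracle, including the normal limit in Theorem 2 of HJL. Part (iii) gives their limit for the individual inefficiencies. When $a>2\sqrt2$, setting $\check u_i=0$ on $\hat{\mathcal S}$ yields the full oracle property.

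To show that these results are sharp, consider the submodel in which $\beta_0$ is known and $x_{it}\sim\mathcal N(0,I_p)$ and $v_{it}\sim\mathcal N(0,1)$ are all independent. Let $\Theta(a)$ be the set of $(\alpha_0,u_{0,1},\dots,u_{0,N})$ that satisfy $\mathrm G(a)$ and $|\delta-\delta_0|\le N^{-1/4}$.

**Theorem 3** *In this submodel, let $\bar{\mathcal S}$ and $\bar\alpha$ range over all estimators.*

*(i) If $a<2\sqrt2$, then $\sup_{\bar{\mathcal S}}\inf_{\Theta(a)}\Pr(\bar{\mathcal S}=\mathcal S)\to0$.*

*(ii) For all $a,\zeta>0$,*
$$\liminf\ \inf_{\bar\alpha}\sup_{\Theta(a)}\Pr\big(\sqrt{NT}\,|\bar\alpha-\alpha_0|\ge N^{\kappa(a)-\zeta}\big)\ge\tfrac12 .$$

Part (i) is the familiar Gaussian selection threshold (see Butucea et al., 2018), included for comparison. Part (ii) and Theorem 2-(ii) show that $\kappa(a)$ is the exact minimax exponent. In particular, no estimator is uniformly $\sqrt{NT}$-consistent when $a<a_*$.

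In terms of panel length, the critical value of $T$ is $8\sigma^2\eta^{-2}\log N$ for selection. For oracle estimation the factor $8$ becomes $a_*^2$, which lies between $0.380$ and $0.406$.

# 4 Computation

## 4.1 Optimization

The weight does not depend on the data. For given degree, $\epsilon$ and $L$, conditions (W1)–(W3) are convex constraints on the coefficients of $P$, and any feasible point may be used. If $D$ is the degree, the sums in (3) are the coefficients of $\prod_l(1+sY_{il})$ up to order $D+1$. They take $O(nD)$ operations per firm.

## 4.2 Tuning parameter choice

Since $\mathrm G(a)$ is a lower bound, a weight built for $a$ remains valid at all larger separations. For example, the choice $a=0.64$ gives oracle equivalence whenever $T\eta^2\ge0.41\sigma^2\log N$, with $\eta$ and $\sigma$ unknown.

One can also choose $a$ by the method of Lepski (1990). Fix $\zeta>0$ and a grid $a_1<\dots<a_J$ with $a_J>a_*$. Take weights with $m_1>\dots>m_{J-1}>0>m_J$, and let $\check\alpha^{(j)}$ be the resulting estimators. Select the largest $j$ such that
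$$\sqrt{NT}\,|\check\alpha^{(j)}-\check\alpha^{(l)}|\le N^{m_l+\zeta}\quad\text{for all }l<j.$$
Under $\mathrm G(a_j)$, Theorem 2 shows that $j$ passes this test with probability approaching one (w.p.a.1). The selected estimator therefore has error $O_p(N^{m_j+\zeta}/\sqrt{NT})$ if $j<J$, and it is equivalent to the oracle if $j=J$.

# 5 Conclusion

The two halves of the oracle property have different sharp thresholds. At a given separation, estimating the frontier as well as the oracle takes about one twentieth of the panel length needed to identify the efficient firms. Both thresholds are attained with dependent, heavy-tailed errors.

We have characterized $a_*$ exactly and bracketed it numerically, but we have no closed form for it. Oracle equivalence at $a=a_*$ and selection at $a=2\sqrt2$ are not treated. The results are asymptotic, and the finite-sample performance of (3) remains to be studied.

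# A Appendix: Proofs

We write $z=x+\mathrm iy$ for a complex variable and $dA$ for area measure. Constants $C$ do not depend on $(N,T)$. Basic facts about subharmonic functions are in Ransford (1995). We also use the following results.

**(F1)** Let $e_t$ be centered and geometrically strong mixing, with $\sup_t\|e_t\|_{L^q}\le1$ for some $q>2$. Davydov's inequality gives $|\operatorname{Cov}(e_s,e_t)|\le C\rho_1^{|s-t|}$ with $\rho_1<1$, so $\operatorname{Var}(\sum c_te_t)\le C\sum c_t^2$. For $2<q'<q$, $E|\sum_{t\le k}e_t|^{q'}\le Ck^{q'/2}$ (Shao and Yu, 1996, Theorem 4.1).

**(F2)** Let the strong mixing coefficient between a random vector $X$ and a real $W\in L^2$ be at most $\varrho\in(0,1]$. Using an independent uniform variable, one can construct $W^*$, independent of $X$ and distributed as $W$, with $\Pr(|W^*-W|>\varrho\|W\|_{L^2})\le18\varrho^{2/5}$ (Bradley, 1983, Theorem 3).

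**(F3)** If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}dA<\infty$, then $\bar\partial B=f$ has a solution with $\int|B|^2e^{-\varphi}(1+|z|^2)^{-2}dA\le\int|f|^2e^{-\varphi}dA$ (Hörmander, 1990, Theorem 4.4.2).

**(F4)** Let a real function be concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then $\max\inf=\inf\max$, with the maximum over the first variable (Fan, 1953, Theorem 2).

**Lemma A.1** *Let $H_a=\sup_{h\in\mathcal F_a}h$.*

*(a) $H_a\in\mathcal F_a$, and $-\kappa(a)$ is also the supremum of $h(0)$ over continuous $h\in\mathcal F_a$.*

*(b) If $\kappa(a)=0$, some $h\in\mathcal F_a$ equals $y^2/2$ on $\{x\le0\}$.*

**Proof of Lemma A.1** (a) The constant $-1/2$ belongs to $\mathcal F_a$. Let $\omega$ solve the Dirichlet problem in the unit disc slit along $[0,1/2]$, with value $0$ on the slit and $1$ on the circle. This domain is regular, so $\omega$ is continuous on the closed disc. The maximum principle gives
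$$h(u+w)\le-\tfrac12+\omega(w)\qquad(h\in\mathcal F_a,\ u\ge a,\ |w|\le1).\tag{A.1}$$
The upper semicontinuous regularization of $H_a$ is subharmonic and at most $Q_a$. By (A.1), it is at most $-1/2$ on $[a,\infty)$. Hence it belongs to $\mathcal F_a$ and equals $H_a$.

The average of $H_a$ over discs of radius $t\le1$ is continuous, subharmonic and at least $H_a$. It is at most $Q_a+t^2/4$ everywhere, and at most $-\frac12+\max_{|w|\le t}\omega(w)$ on $[a,\infty)$. Subtracting a constant that tends to zero with $t$ gives a member of $\mathcal F_a$.

(b) Suppose two subharmonic functions $h,h_1$ on $\mathbb C$ agree on a line. The function equal to $h$ on one side and to $\max(h,h_1)$ on the other is subharmonic, because on the line it inherits the sub-mean inequality from $h$.

For real $b\ne0$, apply this to $H_a$ and $h_1(z)=H_a(\bar z+2\mathrm ib)+2b(y-b)$. Take the maximum on the side of $\{y=b\}$ away from the real axis. Since $h_1\le Q_a$, the result belongs to $\mathcal F_a$. Maximality gives $H_a(2\mathrm ib)\ge H_a(0)+2b^2=2b^2$. Thus $H_a=|z|^2/2$ on the imaginary axis.

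A second application, with $h_1=|z|^2/2$, shows that $H_a=|z|^2/2$ on $\{x\le0\}$. Therefore $h=H_a-\min(x,0)^2/2$ has a nonnegative distributional Laplacian and agrees almost everywhere with a subharmonic function $h_2$. The subharmonic functions $h_2+\min(x,0)^2/2$ and $H_a$ agree almost everywhere, hence everywhere. So $h=h_2$ is the required function. ■

**Proof of Lemma 1** Clearly $0\le\kappa\le1/2$. Let $a'=\theta a$ with $0<\theta<1$. Then $\mathcal F_{a'}\subset\mathcal F_a$, and $\theta^2H_a(z/\theta)-(1-\theta^2)/2$ belongs to $\mathcal F_{a'}$. Hence
$$\kappa(a)\le\kappa(a')\le\theta^2\kappa(a)+(1-\theta^2)/2 .$$
This gives monotonicity and continuity. It also gives $\kappa<1/2$ once $\kappa$ is known to have a zero. By (A.1), $\kappa(a)\ge\frac12-\omega(-a)\to\frac12$ as $a\downarrow0$. It remains to bound $a_*$.

(i) We show that $\kappa(2/\pi)=0$. On the upper half-plane define, with the principal logarithm,
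$$F(w)=-\frac12+\frac1{2\pi\mathrm i}\Big\{(1-w^2)\log\frac{w-1}{w+1}-2w\Big\}.$$
This function is bounded, holomorphic and continuous up to the real line. For real $|w|\ge1$, its real part is $-1/2$. For real $|w|<1$,
$$F(w)=-\frac{w^2}2+\frac{\mathrm i}\pi\{w+(1-w^2)\operatorname{artanh}w\}.$$
For $\Lambda>0$, consider the entire function
$$g(z)=\int_{-1}^1\exp\{\Lambda[F(w)+\mathrm iw(z-2/\pi)]\}\,\frac{dw}{(1-\mathrm iw)^2}.$$
Since $-w^2/2-wy\le y^2/2$, we have $|g(z)|\le2e^{\Lambda y^2/2}$. For real $z\ge2/\pi$, the same integral over all of $\mathbb R$ vanishes by Cauchy's theorem. Bounding the part over $|w|>1$ then gives $|g(z)|\le2e^{-\Lambda/2}$.

Also, $F(w)-2\mathrm iw/\pi$ has real part $-w^2/2$ and imaginary part $O(|w|^3)$ on $(-1,1)$. Dominated convergence gives $\sqrt\Lambda\,g(0)\to\sqrt{2\pi}$ as $\Lambda\to\infty$. So $\Lambda^{-1}\log|g/2|$ belongs to $\mathcal F_{2/\pi}$, and its value at the origin tends to zero.

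(ii) Suppose $\kappa(a)=0$, and put $h(z)=a^{-2}H_a(az)$. Then $h(0)=0$, $h\le Q_1$, and $h\le-1/(2a^2)$ on $[1,\infty)$. We first note that
$$\limsup_{x\downarrow0}h(x)/x\ge0.\tag{A.2}$$
Otherwise $h(x)\le-\varepsilon x$ for some $\varepsilon>0$ and all small $x>0$. Comparing $w\mapsto h(t+2tw)$ with $\omega$ would give $h(0)\le-\varepsilon t\{1-\omega(-\frac12)\}+9t^2/2$, which is negative for small $t$.

On $\{\operatorname{Re}w>0\}$, let
$$Z(w)=\frac w{2\mathrm i}\log\frac{w+\mathrm i}{w-\mathrm i}.$$
For $w>0$, $Z(w)=w\arctan(1/w)$, which is asymptotic to $\pi w/2$ as $w\downarrow0$. The boundary values are
$$Z(\mathrm it)=t\operatorname{artanh}t+\mathrm i\pi t/2\quad(|t|<1),\qquad Z(\mathrm it)=t\operatorname{artanh}(1/t)>1\quad(|t|>1).$$
Moreover, $Z\to1$ at infinity, and $Z(w)=-\frac12\log|w\mp\mathrm i|+O(1)$ near $\pm\mathrm i$. Hence $Q_1\circ Z$ is bounded, so the subharmonic function $h\circ Z$ is bounded above. The extended maximum principle gives, for $w>0$,
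$$h(Z(w))\le\frac{2w}\pi\Big\{\int_0^1\frac{Q_1(Z(\mathrm it))}{w^2+t^2}\,dt-\frac1{2a^2}\int_1^\infty\frac{dt}{w^2+t^2}\Big\}.$$
Divide by $w$, let $w\downarrow0$, and use (A.2):
$$\frac1{2a^2}\le\frac{\pi^2}8+\frac12\int_0^1\min\{\operatorname{artanh}t,\ (1/t-\operatorname{artanh}t)_+\}^2dt .$$

The ratio $(\operatorname{artanh}t-t)/t^3$ is increasing, so $\operatorname{artanh}t\le t+0.46t^3$ on $[0,0.65]$. This interval contributes at most $0.1144$ to the integral. The function $1/t-\operatorname{artanh}t$ is below $0.764$ at $0.65$, and its derivative is $-1/\{t^2(1-t^2)\}\le-4$. The rest therefore contributes at most $0.764^3/12<0.0372$. It follows that $1/(2a^2)<1.31$, so $a_*\ge2.62^{-1/2}>0.617$. ■

**Proof of Lemma 2** *Step 1: a subharmonic function and a cutoff.* We construct $a'\in(0,a)$, a number $m_0$, constants $c\in(0,1/8)$ and $r_0>0$, a subharmonic function $V$, and a smooth $\chi:\mathbb C\to[0,1]$. The cutoff $\chi$ equals one on $\{|z|\le r_0\}$ and zero on $\{x\ge a'/2\}$. Its gradient is bounded and supported in a vertical strip. We require:

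- (P1) $V(0)<0$, and $V\ge y^2/4$ on the support of $\nabla\chi$.
- (P2) $V(z)\le m_0+(\frac12-c)|z-u|^2-cu^2$ for all $z$ and all $u\in K_{a'}$.
- (P3) $V\le m_0-\frac12$ on $[a',\infty)$.

For the first assertion of the lemma, choose $a'<a$ and $s\in(0,1/4)$ with $m_0:=\kappa(a')+2s<m$. Lemma A.1-(a) gives a continuous $h\in\mathcal F_{a'}$ with $h(0)>-\kappa(a')-s$. For $0<t\le s/8$, set
$$V=(1-2s)h+\tfrac s2(y^2-x^2)+t\log|z|+m_0-s .$$
We have $(y^2-x^2)/2\le|z-u|^2/2-u^2/4$ and $\log|z|\le|z|^2/2\le|z-u|^2+u^2$. These give (P2) with $c=s/8$, and (P3).

As $t\downarrow0$, the minimum of $V$ on $\{t\le|z|\le2t\}$ tends to $(1-2s)h(0)+m_0-s>0$. Fix a small $t$, and let $\chi$ fall from one to zero across this annulus. Since $V(0)=-\infty$, (P1) holds.

For the second assertion, choose $a'\in(a_*,a)$, $\theta>1$ and $0<s<\min(1/4,a'/8)$ with
$$2s+\theta a_*\le a',\qquad(1-2s)\theta^2\ge1 .$$
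Take $h_0\in\mathcal F_{a_*}$ from Lemma A.1-(b), and put $h(z)=\theta^2h_0((z-2s)/\theta)$. Then $h=y^2/2$ for $x\le2s$. Since $|z-2s|\le|z|$ for $x\ge2s$, we have $h\le Q_{a'}$ everywhere. Also $h\le-\theta^2/2$ on $[a',\infty)$.

The harmonic function $h_1=s^2+\{y^2-(x-2s)^2\}/2$ satisfies
$$h_1(z)-\tfrac12|z-u|^2\le us-u^2/4\le-u^2/8\qquad(u\in K_{a'}).$$
It is at least $(s^2+y^2)/2$ on the strip $\{s\le x\le2s\}$. Set
$$m_0=-s^3/2,\qquad V=(1-2s)h+sh_1+m_0,$$
and let $\chi$ be a function of $x$ that falls from one to zero across this strip. Then (P1)–(P3) hold with $c=s/8$.

In both cases, fix $m_1$ with
$$\max\{m_0,\,-r_0^2/8,\,-a'^2/16\}<m_1<m .$$
In the second case the left side is negative, and we choose both $m_1$ and $m$ negative.

*Step 2: an entire function.* By (F3) and (P1), there is $B$ with $\bar\partial B=\bar\partial\chi$ and
$$\int|B|^2N^{-2V}(1+|z|^2)^{-2}dA\le C.\tag{A.3}$$
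Thus $G=\chi-B$ is entire. The quantity $(1+|z|^2)^2N^{-c|z-u|^2-cu^2}$ is bounded uniformly in $z$, $u$ and $N\ge3$. So (P2) yields
$$\int|B|^2N^{-(1-c)|z-u|^2}dA\le CN^{2m_0-cu^2}\qquad(u\in K_{a'}).\tag{A.4}$$

Put $J_u(f)=\int|f|^2N^{-|z-u|^2}dA$. For entire $f$, orthogonality of monomials gives $\|f(\cdot/\ell)\|_{\ell u}^2=\ell^2J_u(f)/\pi$ (Bargmann, 1961). We also use
$$|z-u|^2\ge(1-b)|z|^2-u^2/b\qquad(b>0).\tag{A.5}$$

For $|u|\le\epsilon\le r_0/2$, (A.4) at the origin and (A.5) give $J_u(B)\le CN^{2m_0+\epsilon^2/c}$. Also $J_u(1-\chi)\le CN^{-r_0^2/4}$. For $u\ge a'$, the support of $\chi$ is at distance at least $u/2$ from $u$, so $J_u(\chi)\le CN^{-u^2/4}$. For small $\epsilon\le a-a'$, we conclude that
$$J_u(G-1)\le CN^{2m_1}\quad(|u|\le\epsilon),\qquad J_u(G)\le CN^{2m_1-cu^2}\quad(u\ge a').\tag{A.6}$$
Choose $L>a+4$ with $c(L-4)^2\ge1$.

By upper semicontinuity, we may shrink $\epsilon$ so that $\sup_{|z|\le2\epsilon}V<0$. Likewise, $V<m_1-\frac12$ and $\chi=0$ on a fixed neighborhood of $[a',L]$. The function $B$ is holomorphic on both regions. The mean value inequality on discs of fixed radius, together with (A.3), gives
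$$\sup_{|u|\le\epsilon}|G(u)-1|\to0,\qquad\sup_{a'\le u\le L}|G(u)|\le CN^{m_1-1/2}.\tag{A.7}$$
By (A.6) and (A.7), $G(\cdot/\ell)$ satisfies every bound in (W1)–(W3) with an extra factor $o(1)$.

*Step 3: truncation.* By (A.4), $\int|G|^2N^{-(1-c)|z|^2}dA\le CN$. Let $G_D$ be the Taylor polynomial of $G$ of degree $D$ at the origin. Monomials are orthogonal for radial weights, and $\int|z|^{2j}N^{-b|z|^2}dA$ is proportional to $b^{-j-1}$ as a function of $b$. Using (A.5) with $b=c/2$, we obtain
$$J_u(G-G_D)\le CN^{1+2L^2/c}\Big(\frac{1-c}{1-c/2}\Big)^D\qquad(|u|\le L).$$
For $D=\lceil C'\log N\rceil$ with $C'$ large, this is at most $N^{2m-2}$. Since $|f(u)|\le\|f\|_u$, the polynomial $G_D(\cdot/\ell)$ satisfies (W1)–(W3). Taking real parts of its coefficients preserves these bounds. ■

We now turn to the data. Assumption 2-(2)-(ii) gives $\log N=o(n)$, $n^2=o(T)$ and $nk/T\to1$.

**Lemma A.2** *Under Assumptions 1 and 2, there is a nonrandom set $\Gamma$ of $\ell^{O(1)}$ triples that contains $(\tilde\beta,\tilde\alpha,\tilde\sigma)$ w.p.a.1. For $(b,\alpha,\tau)\in\Gamma$, compute $Y_{ij}$ and $\tilde\mu_i$ with this triple in place of the pilots, and put*
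$$\mu=\sqrt T(\alpha-\alpha_0)/\tau,\qquad\mu_i=\mu+\sqrt Tu_{0,i}/\tau .$$
*The following hold uniformly over $\Gamma$ and $i$.*

*(a) $\mu=o(\ell)$ and $\tau/\sigma\to1$.*

*(b) On an enlarged probability space there are variables $Y_{ij}^*=\mu_i+d_{ij}+\xi_{ij}$ with the following properties. The $d_{ij}$ are nonrandom, with $|d_{ij}|\le\bar d=C\ell/\sqrt N$. The $\xi_{ij}$ are centered and independent over $(i,j)$, with $\sum_jE\xi_{ij}^2\le(1+o(1))n^2$. For some $c>0$, the event $\mathcal E=\{\max_{i,j}|Y_{ij}-Y^*_{ij}|\le e^{-cn}\}$ has probability at least $1-e^{-cn}$.*

*(c) For each $\varepsilon>0$, $\Pr(\max_i|\tilde\mu_i-\mu_i|>(\sqrt2+\varepsilon)\ell)=O(N^{-\varepsilon})$.*

**Proof of Lemma A.2** W.p.a.1, $\tilde\beta$ is one of the $O(\ell^{2p})$ grid points $b$ with $\|b-\beta_0\|\le\ell/\sqrt{NT}$.

By (F1) and Assumption 2-(2)-(i), $N^{-1}\sum_iT(\hat\alpha_i-\alpha_0+u_{0,i})^2=O_p(1)$. Hence only $O_p(N\ell^{-4/3})=o_p(N/\ell)$ firms have $\sqrt T|\hat\alpha_i-\alpha_0+u_{0,i}|>\ell^{2/3}$. All $u_{0,i}$ are nonnegative and $\delta N$ of them vanish. Therefore $\sqrt T|\tilde\alpha-\alpha_0|\le\ell^{2/3}+1$ w.p.a.1, which leaves $O(\ell)$ candidates for $\tilde\alpha$.

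Fix a candidate $b$, and define
$$e_{it}=v_{it}-(x_{it}-Ex_{it})'(b-\beta_0),\qquad W_{ij}=k^{-1/2}\sum_{t\in I_j}e_{it}.$$
By (F1), $E|W_{ij}|^{q'}\le C$ for some $q'>2$. The covariances between different block sums total $o(T)$, and $\sum_j\sum_{t\in I_j}e_{it}-\sum_{t\le T}v_{it}$ has variance $o(T)$. Also $\sigma\le C$. Consequently,
$$\max_i\frac1n\sum_jEW_{ij}^2=\sigma^2+o(1).\tag{A.8}$$

Apply (F2) successively in $j$, with $X=(W_{i1}^*,\dots,W_{i,j-1}^*)$, separately for each firm. The auxiliary uniforms are independent of the data and do not increase the mixing coefficient. We obtain independent $W_{ij}^*$, distributed as $W_{ij}$, such that $\max_{i,j}|W_{ij}-W_{ij}^*|\le C\rho^n$ outside an event of probability $CNn\rho^{2n/5}$.

Off that event, with $b$ in place of $\tilde\beta$,
$$\sqrt k(r_{i,2j}-r_{i,2j-1})=W^*_{i,2j}-W^*_{i,2j-1}+O(n^{-1/2}).$$
The map $x\mapsto\min(x^2,M)$ has Lipschitz constant $2\sqrt M\le2n^{1/8}$, so the remainder changes the variance pilot by $o(1)$. Truncation at $M$ changes expectations by $O(M^{1-q'/2})=o(1)$. By Hoeffding's inequality,
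$$\frac1n\sum_{j\le n/2}\min\{(W^*_{i,2j}-W^*_{i,2j-1})^2,M\}$$
is within $1/M$ of its mean except with probability $2N^{-4}$.

A union bound over $i$ and $b$, with (A.8), shows that w.p.a.1 $\tilde\sigma^2$ lies within a nonrandom $o(1)$ of $\sigma^2$. This leaves $O(\ell)$ candidates for $\tilde\sigma$. Let $\Gamma$ be the product of the three candidate sets. This proves (a).

Part (b) follows from (A.8) and $\log N=o(n)$, with
$$\xi_{ij}=-\sqrt{T/k}\,W_{ij}^*/\tau,\qquad d_{ij}=\frac{\sqrt T}{\tau k}\sum_{t\in I_j}Ex_{it}'(b-\beta_0).$$

For (c), note that $\psi$ is odd, increasing and 1-Lipschitz, and that $e^{\psi(x)}\le1+x+x^2/2$. Let $t=(\sqrt2+\varepsilon)\ell$ and $X_j=\sqrt2\ell(Y_{ij}^*-\mu_i-t)/n$. Since $t^2=o(n)$,
$$Ee^{\sum_j\psi(X_j)}\le\exp\sum_j\big(EX_j+\tfrac12EX_j^2\big)\le N^{-1-\sqrt2\varepsilon+o(1)}.$$
On $\mathcal E$, the inequality $\tilde\mu_i>\mu_i+t$ forces $\sum_j\psi(X_j)>-1$. Markov's inequality, the symmetric argument for the lower tail, and a union bound over $i$ give (c). ■

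**Lemma A.3** *Let $U_i^*[f]$ be $U_i[f]$ computed from the $Y_{ij}^*$, and let $1\le D=O(\log N)$. Uniformly over $\Gamma$, $i$ and real polynomials $f$ of degree at most $D$, for large $N$,*
$$E\,U_i^*[f]^2\le N^{o(1)}\|f\|_{\mu_i}^2,\qquad|EU_i^*[f]-f(\mu_i)|\le N^{-1/2+o(1)}\|f\|_{\mu_i},$$
$$E\big[|U_i[f]-U_i^*[f]|\mathbf 1_{\mathcal E}\big]\le N^{-1}\|f\|_{\mu_i}.$$

**Proof of Lemma A.3** The statistic $U_i[f]$ is the unique symmetric function of $Y_{i1},\dots,Y_{in}$ that is affine in each argument and equals $f$ on the diagonal. With $(n)_j=n(n-1)\cdots(n-j+1)$, it follows that
$$U_i[f]=\sum_j\frac{f^{(j)}(\mu_i)}{(n)_j}\sum_{|J|=j}\prod_{l\in J}(Y_{il}-\mu_i).\tag{A.9}$$

Substitute $Y_{il}^*-\mu_i=d_{il}+\xi_{il}$, and write $U_i^*[f]=\sum_{h\ge0}A_h$, where $A_h$ collects the terms with $h$ factors $d_{il}$. Then $EA_0=f(\mu_i)$. For $|J|=j$, the coefficient of $\prod_{l\in J}\xi_{il}$ in $A_h$ has modulus at most
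$$\frac{|f^{(j+h)}(\mu_i)|}{(n)_{j+h}}\binom{n-j}h\bar d^{\,h}=\frac{|f^{(j+h)}(\mu_i)|}{(n)_j}\frac{\bar d^{\,h}}{h!}.$$
These products are orthogonal, and $\sum_{|J|=j}\prod_{l\in J}E\xi_{il}^2\le\{(1+o(1))n^2\}^j/j!$. Since $(n)_j\ge(n-D)^j$ and $D=o(n)$,
$$EA_h^2\le(1+o(1))^D\frac{\bar d^{\,2h}}{h!^2}\|f^{(h)}\|_{\mu_i}^2\le N^{o(1)}\frac{(D\bar d^{\,2})^h}{h!^2}\|f\|_{\mu_i}^2 .$$
Here $\sqrt D\,\bar d=N^{-1/2+o(1)}$. Summing the $L^2$ norms over $h\ge0$ gives the first bound, and summing over $h\ge1$ gives the second.

On $\mathcal E$, replacing $Y$ by $Y^*$ changes each product in (A.9) by at most $e^{-cn}\prod_{l\in J}(1+|Y_{il}^*-\mu_i|)$. We have $\sum_lE(1+|Y_{il}^*-\mu_i|)\le Cn^{3/2}$ and $(n)_j\ge(n/2)^j$. By independence and the Cauchy–Schwarz inequality, the third expectation is at most
$$e^{-cn}\|f\|_{\mu_i}\Big(\sum_{j\le D}\frac{(Cn)^j}{j!}\Big)^{1/2}\le e^{-cn}\Big(\frac{eCn}D\Big)^{D/2}\|f\|_{\mu_i}=e^{-cn+o(n)}\|f\|_{\mu_i}.$$
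Since $\log N=o(n)$, the third bound follows. ■

**Proof of Theorem 1** Choose $\varepsilon>0$ with $\sqrt2+\varepsilon<a/2$. By Lemma A.2 and a union bound over $\Gamma$, w.p.a.1 every $\tilde\mu_i$ is within $(\sqrt2+\varepsilon)\ell$ of $\mu_i$. We have $\mu_i=o(\ell)$ on $\mathcal S$ and $\mu_i\ge(a-o(1))\ell$ off $\mathcal S$. The threshold $a\ell/2$ therefore separates the two groups. ■

**Proof of Theorem 2** Fix a triple in $\Gamma$, and define the nonrandom sets
$$\mathcal A=\{i:\mu_i\le(L-4)\ell\},\qquad\mathcal B=\{i:(L-4)\ell<\mu_i\le L\ell\}.$$
For large $N$, we have $\mathcal S\subset\mathcal A$, $|\mu|\le\epsilon\ell$, and $\mu_i\ge(a-\epsilon)\ell$ off $\mathcal S$. By Lemma A.2 with $\varepsilon=1/2$, outside an event of probability $O(N^{-1/2})$ both $\mathcal E$ and $\mathcal A\subset\mathcal R\subset\mathcal A\cup\mathcal B$ hold.

For $d\in\{0,1\}$, let $f_i=(z-\mu)^d(P-\mathbf 1\{i\in\mathcal S\})$. If $f$ has degree $D$, then
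$$\|(z-\mu)f\|_{\mu_i}\le\big(\sqrt{D+1}+|\mu_i-\mu|\big)\|f\|_{\mu_i}.$$
Thus (W1)–(W3) give
$$\|f_i\|_{\mu_i}\le C\ell N^m\ \text{ on }\mathcal A,\qquad\|f_i\|_{\mu_i}\le C\ell N^{m-1/2}\ \text{ on }\mathcal B,\qquad|f_i(\mu_i)|\le C\ell N^{m-1/2}\ \text{ on }\mathcal A\setminus\mathcal S.$$

Abbreviate $U_i=U_i[f_i]$ and $U_i^*=U_i^*[f_i]$. On the event above,
$$\begin{aligned}
\Big|\sum_{\mathcal R}U_i-\sum_{\mathcal S}f_i(\mu)\Big|\le{}&\Big|\sum_{\mathcal A}(U_i^*-EU_i^*)\Big|+\sum_{\mathcal A}|EU_i^*-f_i(\mu_i)|+\sum_{\mathcal A\setminus\mathcal S}|f_i(\mu_i)|\\
&+\sum_{\mathcal B}|U_i^*|+\sum_{\mathcal A\cup\mathcal B}|U_i-U_i^*|\mathbf 1_{\mathcal E}.
\end{aligned}$$
By Lemma A.3 and independence over $i$, each term on the right has expectation at most $N^{1/2+m+o(1)}$.

Let $0<\zeta<1/2-m$. By Markov's inequality, the left side exceeds $N^{1/2+m+\zeta}$ with probability at most $N^{-\zeta+o(1)}+O(N^{-1/2})$. Since $|\Gamma|=\ell^{O(1)}$, the bound holds w.p.a.1 for all triples at once, and hence at the actual pilots.

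Let $\bar r=(n|\mathcal S|)^{-1}\sum_{i\in\mathcal S}\sum_jr_{ij}$. Note that $U_i[1]=1$ and $U_i[z]=n^{-1}\sum_jY_{ij}$. The cases $d=0$ and $d=1$ therefore give
$$\sum_{\mathcal R}U_i[P]=|\mathcal S|P(\mu)+O_p(N^{1/2+m+\zeta}),$$
$$\sum_{\mathcal R}U_i[(z-\mu)P]=-\frac{|\mathcal S|\sqrt T}{\tilde\sigma}(\bar r-\alpha_0)+O_p(N^{1/2+m+\zeta}).$$
Since $\alpha_0=\tilde\alpha-\tilde\sigma\mu/\sqrt T$, equation (3) becomes
$$\sqrt{NT}(\check\alpha-\alpha_0)=\frac{\sqrt{NT}(\bar r-\alpha_0)+O_p(N^{m+\zeta})}{P(\mu)+o_p(1)}.\tag{A.10}$$

It remains to compare $\bar r$ with the oracle. Let $c_t=\mathbf 1\{t\in\bigcup_jI_j\}/(nk)-1/T$. Then $\sum c_t=0$, $\sum|c_t|=o(1)$ and $\sum c_t^2=o(1/T)$. We have
$$\bar r-\hat\alpha_{\mathcal S}=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\sum_tc_t\{v_{it}-x_{it}'(\hat\beta-\beta_0)\}+O_p(\|\tilde\beta-\hat\beta\|)=o_p((NT)^{-1/2}),$$
by (F1) and Assumption 2-(2)-(i). The same facts give $\hat\alpha_{\mathcal S}-\alpha_0=O_p((NT)^{-1/2})$.

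If $m<0$, take $\zeta<-m$. By (W1), $|P(\mu)-1|\le N^m\to0$ w.p.a.1, so (A.10) proves (i). In case (ii), $P(\mu)\ge1/2$ w.p.a.1 and $\zeta$ is arbitrarily small, so (A.10) proves (ii).

In both cases $\sqrt T(\check\alpha-\alpha_0)=o_p(1)$. Hence $\sqrt T(\check\alpha-\hat\alpha_i-u_{0,i})=-T^{-1/2}\sum_tv_{it}+o_p(1)$. For $i\notin\mathcal S$ we have $\sqrt Tu_{0,i}\to\infty$, so the truncation at zero is inactive w.p.a.1. This proves (iii). ■

**Proof of Theorem 3** The variables $Z_i=-T^{-1/2}\sum_t(y_{it}-x_{it}'\beta_0)$ are sufficient and independent. They are normal with variance one and means $\sqrt T(u_{0,i}-\alpha_0)$. Every prior below makes the firms independently efficient with probability $\delta_0$ and respects $\mathrm G(a)$. Each therefore gives $\Theta(a)$ probability $1-o(1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

(i) Take $\alpha_0=0$ and $u_{0,i}\in\{0,a\ell/\sqrt T\}$. The posterior is a product, so the Bayes rule for exact recovery acts firm by firm. Its error probability per firm is at least $2\min(\delta_0,1-\delta_0)\Phi(-a\ell/2)=N^{-a^2/8+o(1)}$. Its success probability is thus at most $\exp(-N^{1-a^2/8+o(1)})\to0$.

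(ii) Let $t=2N^{\kappa(a)-\zeta-1/2}$, which tends to zero. We compare $\alpha_0=0$ with $\alpha_0=t/\sqrt T$. Draw the means of the inefficient firms from finitely supported distributions $\Pi_0$ and $\Pi_1$ on $[a\ell,\infty)$, respectively. The $Z_i$ are then i.i.d. with density
$$p_0=\delta_0\phi+(1-\delta_0)\,\phi*\Pi_0\qquad\text{or}\qquad p_1=\delta_0\phi(\cdot+t)+(1-\delta_0)\,\phi*\Pi_1 .$$
Define
$$\mathcal D=\inf_{\Pi_0,\Pi_1}\int\frac{(p_1-p_0)^2}{p_0+p_1}=\inf_{\Pi_0,\Pi_1}\ \max_{|\Psi|\le1}\int\{2\Psi(p_1-p_0)-\Psi^2(p_0+p_1)\}.$$

It suffices to show that $N\mathcal D\to0$. Indeed, the first integral dominates the squared Hellinger distance, so for suitable $\Pi_0,\Pi_1$ the two product laws then have total variation distance $o(1)$. The two frontiers differ by $2N^{\kappa(a)-\zeta}/\sqrt{NT}$, and the two-point testing bound gives the claim.

The last integral is affine in $(\Pi_0,\Pi_1)$. It is concave and weak\* upper semicontinuous in $\Psi$ on the unit ball of $L^\infty$, which is weak\* compact. By (F4), a single $\Psi$ makes it at least $\mathcal D$ for all $\Pi_0,\Pi_1$. Put
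$$g(z)=\int\Psi(s)\phi(s-z)\,ds,\qquad w(u)=\int\Psi(s)^2\phi(s-u)\,ds,\qquad R=g(-t)-g(0).$$
The function $g$ is entire. Taking $\Pi_0$ and $\Pi_1$ to be point masses at $u,u'\ge a\ell$ gives
$$2\delta_0R\ge\mathcal D+\delta_0\{w(0)+w(-t)\}+(1-\delta_0)\{2g(u)-2g(u')+w(u)+w(u')\}.$$
The choice $u=u'$ shows that $\mathcal D\le2R$ and that $w\le CR$ on $\ell K_a$. General $u,u'$ give $|g(u)-g(u')|\le CR$. If $R=0$ we are done, so assume $R>0$.

By the Cauchy–Schwarz inequality, for real $u$,
$$|g(z)|^2\le w(u)\int\frac{|\phi(s-z)|^2}{\phi(s-u)}\,ds=w(u)e^{|z-u|^2}.$$
Thus $f=g-g(a\ell)$ satisfies $|f(\ell z)|\le C\sqrt R\,N^{Q_a(z)}$ everywhere, and $|f(\ell z)|\le CR$ for $z\in[a,\infty)$. With $A=C(\sqrt R+R\sqrt N)$, the function
$$z\mapsto\frac{\log(|f(\ell z)|/A)}{\log N}$$
belongs to $\mathcal F_a$, so it is at most $H_a$.

By Lemma A.1, $H_a$ is upper semicontinuous. Hence $\max_{|z|\le2}|f(z)|\le AN^{-\kappa(a)+o(1)}$. Cauchy's estimate now gives
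$$R=f(-t)-f(0)\le tAN^{-\kappa(a)+o(1)}\le N^{-\zeta+o(1)}\big(\sqrt{R/N}+R\big).$$
Therefore $NR\le N^{-2\zeta+o(1)}$, and $N\mathcal D\to0$. ■
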